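# Which Classifiers Does the Ratchet Algorithm Visit?

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Ratchet` algorithm runs a randomized perceptron on nonseparable data and stores the best parameter it encounters. Cannon, Fugate, Hush and Scovel (2003) proved that it eventually minimizes every positive–linear–dependent (PLD) criterion, and derived from it the `GMR` algorithm for multi–class problems with example–dependent losses. This paper asks which other classifiers are encountered, and whether the optimal ones are favored. We first prove a counterpart to the perceptron cycling theorem: for positively spanning samples of generic lengths the iterates are dense in a ball about the origin. Thus `GMR` visits every labeling that a linear machine can produce, and the PLD property is not needed. We then show that on noisy *i.i.d.* data in fixed dimension the probability that `GMR` occupies a cell of parameter space is, up to constant factors, the solid angle of that cell, for all cells at once. Consequently `GMR` finds an exact empirical error minimizer in polynomial expected time, but it does so at the rate of blind random search. Finally we show that the sample lengths, which play no role in the PLD theory, are decisive. On a simple two–class problem with $n$ samples in $d$ dimensions, `Ratchet` needs $\Theta(n^d)$ iterations when the lengths are randomized, and with constant probability needs $e^{\Omega(n)}$ when they are not.

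## 1 Introduction

We study the search carried out by a perceptron whose training data cannot be separated. Such a perceptron never stops, and a standard remedy is to present the samples in random order and store a good parameter as it goes by. This is the idea behind `Pocket` (Gallant, 1990; Muselli, 1997) and `Ratchet` (Cannon, Fugate, Hush, & Scovel, 2003). Their convergence proofs rest on the same event. Sooner or later a long run of draws comes from the samples that an optimal classifier gets right, and then the perceptron convergence theorem takes over. The PLD property isolates the criteria to which this argument applies. The argument says little about other classifiers, and the event it waits for is exponentially unlikely in the length of the run.

In passing from `Ratchet` to `GMR`, Cannon *et al.* multiply each sample by a positive number, a difference of two losses. This rescaling changes no signs, so it has no effect on the PLD property. We will see that it has a large effect on the search, and that the rescaled search can be described sharply.

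Earlier work on the set of iterates bounds it from outside. This includes the perceptron cycling theorem (Block & Levin, 1970) and its quantitative relatives (Amaldi & Hauser, 2005; Czerwiński *et al.*, 2026; Harks, 2026). Polynomial bounds for the perceptron on random or perturbed data concern the separable case (Baum, 1990; Blum & Dunagan, 2002), and we know of none for exact error minimization by `Pocket` or `Ratchet`. The randomized perceptron is also a stochastic subgradient method with constant step size. Markov chain analyses of such methods use strong convexity (Dieuleveut, Durmus, & Bach, 2020), objectives that split over coordinates (Shirokoff & Zaleski, 2024), or an assumed minorization of the transition kernel (Bianchi, Hachem, & Schechtman, 2020). Here the steps are finitely many translations, and we need estimates on very small sets that are determined by those same translations.

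## 2 Formulation of the Search Problem

We follow the terminology of (Cannon *et al.*, 2003). A *multisample* $Z$ is a finite indexed family of vectors in a Euclidean space $V$. A subfamily is *positive linear* (PL) if some $\omega$ has positive inner product with all its members. We say that $Z$ *positively spans* $V$ if every vector is a nonnegative combination of its members. The randomized perceptron (`RP`) starts at $\omega(0)=0$. At step $t\ge1$ it draws $z$ uniformly from $Z$ and sets

$$\omega(t)=\begin{cases}\omega(t-1)+z, & \omega(t-1)\cdot z\le 0\\ \omega(t-1), & \text{otherwise.}\end{cases}$$

We call the first case an *update*. `Ratchet` stores the iterate with the smallest criterion value. The criterion has no influence on the iterates.

For `GMR` the data are $(x_1,y_1),\dots,(x_n,y_n)$, with features $x_i\in[-1,1]^d$ and loss vectors $y_i\in[0,1]^M$, where $d\ge1$ and $M\ge2$. Let $D=d+1$ and $\xi=(1,x)$. The linear machine $\omega=(w_1,\dots,w_M)$, $w_j\in\Re^D$, assigns to $\xi$ the largest index $j$ that maximizes $w_j\cdot\xi$. Adding a common vector to all the blocks has no effect, so we work in

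$$V=\Big\{\omega:\sum_j w_j=0\Big\},\qquad m=\dim V=(M-1)D.$$

An *edge* is a pair of classes $e=(j,k)$ with $j<k$, and there are $p=M(M-1)/2$ edges. Define

$$v_{ie}=(y_i^k-y_i^j)\,\xi_i, \tag{1}$$

and let $z_{ie}\in V$ have $v_{ie}$ in block $j$, $-v_{ie}$ in block $k$, and zeros elsewhere. We ignore the stopping rules of `GMR`. If no loss vector has two equal components, its iterates are those of `RP` on $\{z_{ie}\}$.

The hyperplanes $\omega\cdot z_{ie}=0$ divide $V$ into open convex cones that we call *cells*. The labeling of $\xi_1,\dots,\xi_n$ is constant on each cell. Moreover every $\omega$ lies in the closure of a cell with the same labeling as $\omega$. To see this, add $j\epsilon$ to the offset of $w_j$ for small $\epsilon>0$, as in Lemma 5 of (Cannon *et al.*, 2003), and project onto $V$.

**Definition 1.** A *labeling criterion* is a real function of $\omega$ that depends only on the labeling of $\xi_1,\dots,\xi_n$. We write $\Omega^*$ for the union of the cells on which it is minimal. The *solid angle* $\sigma(\Gamma)$ of a cone $\Gamma$ is the probability that a uniformly random unit vector of $V$ lies in $\Gamma$.

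By the preceding remark $\Omega^*$ is nonempty and its closure contains every minimizer. The empirical error is a labeling criterion. So are its negative, the median loss, and the empirical error with a penalty for using a class too often.

In Section 3 we determine when `RP` visits every direction. In Section 4 we prove our main result, which compares the iterates of `GMR` with uniformly random directions. In Section 5 we use it to bound the number of iterations needed for empirical error minimization, and we show that the rescaling cannot be omitted. All results assume exact real arithmetic.

## 3 Parameters Visited on an Arbitrary Sample

### 3.1 A Counterpart to the Cycling Theorem

The following lemma takes the place of the perceptron convergence theorem in our analysis. It says that the update rule places no restriction on how a sufficiently short target is written as a sum of samples. The case $\omega=\tau=0$ is a familiar device in the rearrangement of vector sums (for this subject see (Kadets & Kadets, 1997)).

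**Lemma 1.** *Let $z_1,\dots,z_\ell$ be a list of vectors, with repetitions allowed, and let $\tau=\omega+z_1+\dots+z_\ell$. Suppose the sum of every nonempty PL sublist has norm at least $|\tau|$. Then the list can be ordered so that, when it is presented to a perceptron at $\omega$, every member causes an update.*

*Proof.* Present unused members that cause an update for as long as this is possible. Suppose this stops at $\omega'$ with a nonempty sublist unused, and let $u$ be the sum of that sublist. Each unused member has positive inner product with $\omega'$. Hence the sublist is PL and $\omega'\cdot u>0$. Since $\tau=\omega'+u$,

$$|\tau|^2=|\omega'|^2+2\,\omega'\cdot u+|u|^2>|u|^2\ge|\tau|^2,$$

which is a contradiction. ♦

The cycling theorem states that for each $Z$ there is a constant that bounds $|\omega(t)|$ for all $t$ and all sequences of draws (Block & Levin, 1970). We now give a bound from inside.

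**Theorem 1.** *Let $Z=\{z_i\}$ contain a nonzero vector and satisfy $\sum_i c_iz_i=0$ with all $c_i>0$. Let $H$ be the closure of the additive group generated by $Z$. Let $r(Z)>0$ be the least distance from the origin to the convex hull of a nonempty PL subsample. Then with probability 1 every $\tau\in H$ with $|\tau|<r(Z)$ is the limit of a subsequence of the iterates of* `RP`.

*Proof.* Let $S$ be the set of nonnegative integer combinations of $Z$. By Dirichlet's approximation theorem there are arbitrarily large $a$ for which every $ac_i$ is within $\epsilon$ of an integer $b_i\ge1$. Then $\sum_i b_iz_i-z_j$ belongs to $S$ and is within $\epsilon\sum_i|z_i|$ of $-z_j$. The closure of $S$ is therefore a semigroup containing every $\pm z_j$, so it equals $H$.

Let $O$ be a nonempty relatively open subset of $\{\tau\in H:|\tau|<r(Z)\}$. The sets $O-u$, $u\in S$, form an open cover of $H$. By the cycling theorem the iterates stay in a compact subset of $H$, which is covered by finitely many of these sets. Thus there is an $\ell$ such that every possible iterate is carried into $O$ by adding some list of at most $\ell$ samples.

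The sum of a nonempty PL sublist has norm at least $r(Z)$, so Lemma 1 applies to this list. Whatever the past, `RP` therefore enters $O$ within the next $\ell$ steps with probability at least $|Z|^{-\ell}$, and so it visits $O$ infinitely often with probability 1. Letting $O$ range over a countable base finishes the proof. ♦

For rational data $H$ is discrete, so the points in Theorem 1 are visited exactly. In particular the perceptron returns to $\omega=0$ infinitely often.

### 3.2 Ratchet without PLD

If $Z$ does not positively span $V$ then the iterates stay in a closed halfspace. For generic lengths this is the only obstruction to visiting every direction.

**Theorem 2.** *In each of the following cases, with probability 1* `RP` *visits every nonempty open cone in $V$ infinitely often.*

1. *The multisample is $\{\lambda_ig_i\}$, where $\{g_i\}$ is any multisample that positively spans $V$, and the vector of positive scalars $\lambda$ lies outside a Lebesgue null set.*
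2. *The multisample is that of* `GMR` *and positively spans $V$, the features are arbitrary, and $(y_1,\dots,y_n)$ lies outside a Lebesgue null set.*

*Proof.* A positively spanning family satisfies $\sum_i c_ig_i=0$ for some $c_i>0$, so by Theorem 1 it suffices to show that $H=V$. If $H$ is a proper closed subgroup then there is a $u\ne0$ for which all the numbers $N_i=\lambda_i\,u\cdot g_i$ are integers. They are not all zero because the $g_i$ span $V$, and they satisfy

$$\sum_i\frac{c_iN_i}{\lambda_i}=0. \tag{2}$$

For each of the countably many nonzero integer vectors $N$, equation (2) holds only on a null set of $\lambda$. This proves the first case.

In the second case fix the order of the components of each $y_i$, which can be done in finitely many ways. Then $z_{ie}=\lambda_{ie}g_{ie}$, where $g_{ie}$ is fixed and $\lambda_{ie}=|y_i^k-y_i^j|$ is a linear form in the losses. No two of these forms are proportional, so the poles of the nonzero terms in (2) cannot cancel. The left side is a nonzero rational function of the losses and again vanishes only on a null set. ♦

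Under these conditions `GMR` minimizes every labeling criterion in finitely many iterations, with no change to its updates. It finds the worst linear machine as surely as the best.

## 4 Visiting Probabilities on a Random Sample

We now ask how often each cone is visited. Let the data be *i.i.d.* with law $P$. We write $P_n$ for probability over the data, and $\Pr$ for probability over the draws of the algorithm with the data fixed. Expected numbers of iterations are taken under $\Pr$. We make two assumptions for every edge $(j,k)$.

**A1.** The pair $(x,\,y^k-y^j)$ has a bounded density.

**A2.** For every $w\ne0$, $\;P\big((y^k-y^j)\,w\cdot\xi<0\big)>0$.

Assumption A2 says that no affine rule predicts without error which of two classes has the smaller loss.

**Theorem 3.** *Assume A1 and A2 and let $A$ be a positive integer. There is a constant $K$, depending only on $P$ and $A$, such that for $n\ge K$ the following holds with $P_n$–probability at least $1-1/n$. For every set $\Gamma\subseteq V$ that is a nonempty finite disjoint union of open convex cones, each of solid angle at least $n^{-A}$, the iterates of* `GMR` *satisfy*

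$$\frac{\sigma(\Gamma)}{K}\le\Pr\big(\omega(t)\in\Gamma\big)\le\Pr\big(\omega(t)\in\bar\Gamma\big)\le K\sigma(\Gamma)\qquad\text{for all } t\ge K\ln n, \tag{3}$$

*and the expected number of iterations until the first visit to $\Gamma$ is at most $K/\sigma(\Gamma)$.*

The set $\Gamma$ may depend on the data, and its solid angle may be far smaller than the probability $1/(np)$ of a single draw.

In the proofs $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $t$, the data or the target set. We take $n$ sufficiently large, and we say that a statement holds for *typical* data if it fails with $P_n$–probability $O(n^{-2})$. We work at the scale $\delta=n^{-A-1}$. All cubes are half–open and parallel to the axes.

### 4.1 Properties of Typical Data

The first lemma collects consequences of the law of large numbers.

**Lemma 2.** *Assume A2. There are positive constants $q\le1/2$, $R_0$, $\beta$ and $\epsilon$ such that the following hold for typical data.*

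2.1. *For every edge $e$ and every $w\in\Re^D$, at least $qn$ indices $i$ satisfy $w\cdot v_{ie}\le0$.*

2.2. *At any $\omega$ with $|\omega|\ge R_0$ the expected change of $|\omega|$ in one step is at most $-c$. Moreover $\Pr(|\omega(t)|\ge\rho)\le Ce^{-\beta\rho}$ for all $t$ and $\rho$.*

2.3. *If A1 also holds, then for every $e$ no closed ball of radius $\epsilon$ contains more than $qn/2$ of the $v_{ie}$.*

*Proof.* See Appendix A. ♦

Fix $R\ge R_0$ so that Property 2.2 gives $\Pr(|\omega(t)|\le R)\ge1/2$ for all $t$, and define the annulus

$$\mathcal U=\{u\in\Re^D:\ \epsilon/2\le|u|\le R+\sqrt D+\epsilon\}.$$

The second lemma says that sums of a bounded number of samples are evenly spread at scale $\delta$. It is a counting result in the spirit of the random subset sum problem (Lueker, 1998) and makes no reference to the perceptron.

**Lemma 3.** *Assume A1 and A2. There are an integer $L$ and a constant $0<r<\epsilon/2$ such that the following hold for typical data, every edge $e$, and every cube $Q\subset\Re^D$ of side $\delta$.*

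3.1. *At most $Cn^L\delta^D$ tuples $(i_1,\dots,i_L)\in\{1,\dots,n\}^L$ satisfy $v_{i_1e}+\dots+v_{i_Le}\in Q$.*

3.2. *If $Q\subseteq\mathcal U$, then at least $cn^L\delta^D$ tuples have their sum in $Q$ and have all their nonempty subsums of norm greater than $r$.*

*Proof.* See Appendix A. ♦

For the rest of Section 4 we fix data that satisfy the conclusions of both lemmas. A *box* is a set $\{\omega\in V:w_j\in Q_j\text{ for all }j<M\}$, where each $Q_j$ is a cube of the grid of side $\delta$. The boxes tile $V$. Their volume is a constant multiple of $\delta^m$ and their diameter is at most $C\delta$. We write $B(\rho)$ for the closed ball of radius $\rho$ about the origin.

### 4.2 A Lower Bound for Boxes

**Lemma 4.** *Let $\ell_0=(M-1)(L+1)$. For every $\omega\in B(R)$ and every box $Q\subseteq B(r)$, the perceptron started at $\omega$ is in $Q$ after exactly $\ell_0$ steps with probability at least $c\delta^m$.*

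*Proof.* For $j=1,\dots,M-1$ in turn we ask for an update on the edge $(j,M)$ that leaves $|w_j|>\epsilon$. By Properties 2.1 and 2.3 each request is met with probability at least $q/(2p)$. Afterwards $\epsilon<|w_j|\le R+\sqrt D$ for every $j<M$. Since $Q\subseteq B(r)$, each cube $Q_j-w_j$ lies in $\mathcal U$.

For each $j<M$ choose one of the tuples given by Property 3.2 for the edge $(j,M)$ and the cube $Q_j-w_j$. Together they form a list of $\ell=(M-1)L$ samples $z_{ie}$ whose sum carries the current parameter to a point $\tau\in Q$.

Consider a nonempty sublist. For some $j<M$, block $j$ of its sum is a nonempty subsum of the $j$–th tuple. The sum therefore has norm greater than $r\ge|\tau|$. By Lemma 1 some ordering of the list is a sequence of draws that ends at $\tau$.

There are at least $cn^{\ell}\delta^m$ such lists. Each sequence of draws arises from at most $\ell!$ of them and has probability $(np)^{-\ell}$. The bound follows. ♦

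### 4.3 An Upper Bound for Boxes

An update changes only two blocks, and during any fixed number of steps some block may not change at all. We therefore look backward for a random number of steps.

**Lemma 5.** *For every $t$ there is an event $S_t$ with $\Pr(S_t)\ge1-Ce^{-ct}$ such that every box $Q$ satisfies*

$$\Pr\big(S_t\text{ and }\omega(t)\in Q\big)\le C\delta^me^{-c\,\mathrm{dist}(0,Q)}.$$

*Proof.* We scan the steps backward from $t_0=t$ and build a spanning tree on the classes, starting from the forest $F_0$ with no edges. At stage $h=1,\dots,M-1$ call an edge *crossing* if it joins two components of $F_{h-1}$. Scan the steps $t_{h-1},t_{h-1}-1,\dots$ until some crossing edge $e_h$ has been updated $L$ times in this stage. Let $W_h=\{t_h+1,\dots,t_{h-1}\}$ be the steps scanned, and add $e_h$ to $F_{h-1}$ to obtain $F_h$. Let $S_t$ be the event that all stages are completed before the steps run out.

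By Property 2.1 each step updates any given edge with conditional probability at least $q/p$. Consider $M-1$ disjoint intervals of $\lfloor t/M\rfloor$ steps. With probability at least $1-Ce^{-ct}$ every edge is updated at least $L$ times in every interval, and then $S_t$ occurs.

On $S_t$ we *mark* the updates in $W_h$ whose edges are crossing at stage $h$. There are $b_h\le pL$ of them. The $L$ updates on $e_h$ are *principal* and the other marked updates are *secondary*. A *pattern* records the times $t_h$, the edges $e_h$, and the times and edges of the marked updates. At most $C\ell^{MpL}$ patterns have total length $t-t_{M-1}=\ell$.

Fix a pattern and the indices $i$ of its secondary updates. For each $h$ let $U$ be a component of $F_{h-1}$ that contains an endpoint of $e_h$ and does not contain class $M$. After time $t_h$, the sum $\sum_{j\in U}w_j$ changes only at secondary updates and at the principal updates of $W_h$. Indeed every other update after that time has both endpoints in one component of $F_{h-1}$.

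If $\omega(t)\in Q$ then this sum ends in a fixed cube of side at most $M\delta$. Hence the sum of the $L$ principal vectors of $W_h$ lies in a cube of side at most $M\delta$ that is determined by $\omega(t_h)$ and the choices we have fixed. By Property 3.1 at most $Cn^L\delta^D$ tuples of principal indices are possible. In addition the marked steps must draw the prescribed edges and secondary indices, and no unmarked step of $W_h$ may update $e_h$. Given the history up to $t_h$, these requirements on $W_h$ have probability at most

$$Cn^L\delta^D\,n^{-b_h}\,(1-q/p)^{|W_h|-b_h}.$$

Multiply these bounds in chronological order, and sum over the $\prod_h n^{b_h-L}$ choices of secondary indices. Given the history up to $t-\ell$, the probability that the pattern occurs and $\omega(t)\in Q$ is then at most $C\delta^m(1-q/p)^\ell$.

Let $\rho=\mathrm{dist}(0,Q)$. Steps have length at most $\sqrt{2D}$, so $\omega(t)\in Q$ also requires $|\omega(t-\ell)|\ge\rho-\ell\sqrt{2D}$. For any $0<\beta'\le\beta$, Property 2.2 now gives

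$$\Pr\big(S_t\text{ and }\omega(t)\in Q\big)\le C\delta^me^{-\beta'\rho}\sum_{\ell\ge1}\ell^{MpL}\Big((1-q/p)\,e^{\beta'\sqrt{2D}}\Big)^{\ell}.$$

The series converges when $\beta'$ is small enough. ♦

### 4.4 From Boxes to Cones

*Proof of Theorem 3.* First let $\Gamma$ be a single cone and let $\Gamma_\rho=\Gamma\cap B(\rho)$. This set is convex, and its volume is a constant multiple of $\sigma(\Gamma)\rho^m$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $\Gamma_\rho$ is at most that of $B(\rho)$. Thus $\Gamma_\rho$ contains a ball of radius $c\rho n^{-A}$ about some point $u$. For $\rho\ge\min(r,1)$ and large $n$ this radius exceeds twice the diameter of a box.

By convexity every box that meets $(\Gamma_\rho+u)/2$ lies in $\Gamma_\rho$, and every box that meets $\bar\Gamma_\rho$ lies in $2\bar\Gamma_\rho-u$. Comparing volumes shows that $\Gamma_r$ contains at least $c\sigma(\Gamma)\delta^{-m}$ boxes, and that for $\rho\ge1$ the set $\bar\Gamma_\rho$ meets at most $C\rho^m\sigma(\Gamma)\delta^{-m}$ boxes. Lemma 4 then gives

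$$\Pr\big(\omega(t+\ell_0)\in\Gamma\mid\omega(t)\big)\ge c\,\sigma(\Gamma)\qquad\text{whenever }|\omega(t)|\le R, \tag{4}$$

and Lemma 5, with the boxes grouped by the least integer $\rho\ge1$ for which they meet $\bar\Gamma_\rho$, gives

$$\Pr\big(S_t\text{ and }\omega(t)\in\bar\Gamma\big)\le C\sigma(\Gamma)\sum_{\rho=1}^{\infty}\rho^me^{-c(\rho-2)}\le C\sigma(\Gamma). \tag{5}$$

Both (4) and (5) extend to disjoint unions by addition. The lower bound in (3) follows from (4) and the choice of $R$. The upper bound follows from (5), because $1-\Pr(S_t)\le n^{-A}\le\sigma(\Gamma)$ when $t\ge K\ln n$ and $K$ is large.

To bound the time of the first visit, divide the run into attempts. Each attempt waits until $|\omega|\le R$ and then takes $\ell_0$ more steps. Every attempt begins in $B(R+\ell_0\sqrt{2D})$, so by the negative drift in Property 2.2 its conditional expected duration is at most $C$. By (4) it ends in $\Gamma$ with conditional probability at least $c\sigma(\Gamma)$. The expected total time is therefore at most $C/\sigma(\Gamma)$. ♦

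## 5 Iteration Bounds for Empirical Error Minimization

In this section $T$ denotes the first time at which the iterate minimizes the criterion.

### 5.1 A Polynomial Bound for GMR

**Theorem 4.** *Assume A1 and A2. There is a constant $K$ such that with $P_n$–probability $1-O(1/n)$ the bounds (3) hold for every nonempty union of cells, and every labeling criterion satisfies*

$$E[T]\le\frac{K}{\sigma(\Omega^*)}\le Kn^{m^3}.$$

*Moreover, for any $N$ fixed times after $K\ln n$, the probability that one of the corresponding iterates is optimal is at most $KN\sigma(\Omega^*)$.*

*Proof.* By Theorem 3 it suffices to show that with probability $1-O(1/n)$ every cell has solid angle at least $n^{-m^3}$.

Write the linear forms $(w_j-w_k)\cdot\xi_i$ as the rows of a matrix in the coordinates $(w_1,\dots,w_{M-1})$. For $n\ge D$ this matrix has rank $m$ almost surely. It has $O(n^m)$ minors of order $m$. Each is a polynomial of degree at most $m$ in the coordinates of at most $m$ feature vectors, and up to renaming the variables only boundedly many polynomials occur.

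For a fixed nonzero polynomial $\pi$ of degree at most $m$, the subset of a fixed cube on which $|\pi|\le\eta$ has volume $O(\eta^{1/m})$ (e.g. see (Carbery & Wright, 2001)). The features have a bounded density. Thus with probability $1-O(1/n)$ every nonzero minor has absolute value at least $n^{-m(m+1)}$.

A cell is defined by a choice of sign for each form. Requiring each signed form to be at least 1 gives a nonempty polyhedron, which has a vertex because the rank is $m$. By Cramer's rule this vertex has norm at most $Cn^{m(m+1)}$. The forms have bounded coefficients, so the cell contains a ball of radius $c$ about the vertex. Its solid angle is at least $cn^{-m(m+1)(m-1)}$, which exceeds $n^{-m^3}$ for large $n$. ♦

A search that tries independent uniformly random directions needs $1/\sigma(\Omega^*)$ trials on average. Theorem 4 says that `GMR` is at most a constant factor slower, and that after a logarithmic initial period it is at most a constant factor faster. Since the cells can be enumerated in polynomial time when the dimension is fixed, this describes the behavior of `GMR` and does not improve the complexity of the problem. We have not optimized the exponent $m^3$. Nor have we controlled the growth of $K$ with dimension, so the perceptron may still have a large practical advantage over blind search. That advantage does not grow with $n$.

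### 5.2 Two Classes and the Effect of Rescaling

Now consider *i.i.d.* examples $(x_i,s_i)$ with $s_i\in\{-1,1\}$. The criterion is the number of errors made by $sign(w\cdot\xi)$, where $sign(0)=-1$. We run `Ratchet` on

$$z_i=\lambda_is_i\xi_i.$$

The usual choice is $\lambda_i=1$. We speak of *random lengths* when the $\lambda_i$ are drawn once, independently and uniformly from $[1/2,1]$. In either case the iterates are those of `GMR` with $M=2$, $\omega=(w,-w)$ and $y_i^2-y_i^1=\lambda_is_i$.

**Theorem 5.** *Suppose $x$ has a bounded density on $[-1,1]^d$ and $P(s\,w\cdot\xi<0)>0$ for every $w\ne0$. There is a constant $K$ such that for $n\ge K$ and $1/n\le\eta<1$,* `Ratchet` *with random lengths satisfies*

$$E[T]\le K(n/\eta)^d$$

*with probability at least $1-2\eta$ over the data and the lengths.*

*Proof.* Assumptions A1 and A2 hold, and $z_i$ has a bounded density on $\Re^D$ because $\lambda_i\ge1/2$. We show that some optimal classifier has margin of order $\eta/n$ on the samples it gets right. The argument exposes one sample at a time, in the manner of the gap estimates in (Beier & Vöcking, 2006).

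Fix $\gamma>0$ and for $0\le i\le n$ define

$$N_i=\min_{|w|=1}\Big(|\{j\le i:w\cdot z_j\le\gamma\}|+|\{j>i:w\cdot z_j\le0\}|\Big).$$

The minimal number of errors is attained on a cell, so it equals $N_0$. For $i\ge1$ let $F(w)$ be the count in the definition of $N_i$ with sample $i$ omitted. Let $S$ be its set of unit minimizers, and let $h(z)=\sup_{w\in S}w\cdot z$. The function $h$ is independent of $z_i$. If $h(z_i)>\gamma$ then $N_i=N_{i-1}=\min F$. If $h(z_i)\le0$ then $N_i=N_{i-1}=\min F+1$.

The function $h$ is convex, and its gradient is a unit vector wherever it exists. For $a>0$ the level set $\{h=a\}$ is the boundary of a convex set, so its area inside the ball of radius $\sqrt D$ is at most $C$. By the coarea formula the event $0<h(z_i)\le\gamma$ has probability at most $C\gamma$. Hence $N_n=N_0$ except with probability $Cn\gamma$. Choose $\gamma=c\eta/n$ so that this is at most $\eta$.

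If $N_n=N_0$ and $w$ attains $N_n$, then every unit vector within $\gamma/\sqrt D$ of $w$ is optimal. These vectors generate an open convex cone of solid angle at least $c(\eta/n)^d\ge n^{-2d-1}$. Theorem 3 with $A=2d+1$ finishes the proof. ♦

We now show that the exponent $d$ is sharp and that random lengths are needed. For $|\theta|\le1/2$ let $P^\theta$ be the law under which $x$ is uniform on $[-1,1]^d$ and $s$ equals $sign(x^1+\theta)$, reversed independently with probability $1/4$. Let $u_\theta$ be the unit vector in the direction $(\theta,1,0,\dots,0)$. We use the standard fact that this hyperplane is estimated at the rate $1/n$.

**Lemma 6.** *For every $\eta>0$ there is a $\kappa>0$ such that for large $n$ and all $|\theta|\le1/2$, with $P^\theta_n$–probability at least $1-\eta$ every minimizer $w$ is nonzero and satisfies $\big|w/|w|-u_\theta\big|\le\kappa/n$.*

*Proof.* See Appendix A. ♦

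**Theorem 6.** *Let the examples have law $P^0$, and take probabilities over the data, the lengths and the draws.*

1. *With random lengths, for every $\eta>0$ there is a $K$ such that $n^d/K\le T\le Kn^d$ with probability at least $1-\eta$ for all large $n$.*
2. *With $\lambda_i=1$, there is a $c>0$ such that $T\ge e^{cn}$ with probability at least $c$ for all large $n$.*

*Proof.* The upper bound in the first statement follows from Theorem 5 and Markov's inequality. For the lower bound, Lemma 6 gives a fixed open circular cone $\Gamma$ about $u_0$, with solid angle of order $n^{-d}$, that contains every minimizer with probability at least $1-\eta/2$. Let $K_1$ be the constant of Theorem 3 for $A=d+1$.

With probability $1-o(1)$ the first $\lceil K_1\ln n\rceil$ draws have distinct indices. Given such indices, the vector drawn at each of these steps $t$ has a bounded density and is independent of $w(t-1)$. The probability of first entering $\Gamma$ at that step is at most $C\,\mathrm{vol}(\Gamma\cap B(t\sqrt D))\le Ct^Dn^{-d}$. The sum over these steps is $o(1)$. By (3), for data satisfying Theorem 3 each later iterate lies in $\Gamma$ with probability at most $Cn^{-d}$. Thus $T<n^d/K$ has probability at most $\eta/2+C/K+o(1)$. Since $\eta$ was arbitrary this proves the first statement.

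For the second statement let $G$ be the event that every minimizer has a nonzero offset. Take $\kappa$ from Lemma 6 with $\eta=1/2$, and let $\theta=2\kappa/n$. The offset of $u_\theta$ exceeds $\kappa/n$, so $P_n^\theta(G)\ge1/2$. The likelihood ratio $dP^\theta/dP^0$ is at most 3, and it equals 1 outside a slab of probability $\theta/2$. The Cauchy–Schwarz inequality gives

$$1/4\le P_n^\theta(G)^2\le(1+C\theta)^n\,P_n^0(G),$$

so $P_n^0(G)\ge2c_0$ for a constant $c_0>0$.

Apply Lemma 6 to $P^0$ with $\eta=c_0$, and let $\kappa'$ be the resulting constant. With probability at least $c_0$ the offset $b$ of every minimizer $w$ satisfies $0<|b|\le\kappa'|w|/n$. When $\lambda_i=1$ the offset of every iterate is an integer, so an optimal iterate must have $|w|\ge n/\kappa'$. Property 2.2 requires only A2. For typical data it bounds the probability of reaching this norm within $N$ steps by $CNe^{-\beta n/\kappa'}$. Taking $N=\lfloor e^{\beta n/(2\kappa')}\rfloor$ finishes the proof. ♦

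The two multisamples in Theorem 6 have the same cells and the same PL subsamples. The exponential lower bound also applies to `Pocket` and `Pocket-with-Ratchet`, since they can only store iterates of `RP`.

## Appendix A: Proofs

*Proof of Lemma 2.* Write $a_-=\max(-a,0)$. By A2 and compactness there is an $a>0$ such that $E[(w\cdot v_{1e})_-]\ge2a$ for all unit $w$ and all $e$. These functions and their empirical versions are $\sqrt D$–Lipschitz in $w$. Hoeffding's inequality on a fixed finite net therefore shows that typically

$$\frac1n\sum_i(w\cdot v_{ie})_-\ge a|w|\qquad\text{for all }w\text{ and }e. \tag{6}$$

Since $|v_{ie}|\le\sqrt D$, Property 2.1 holds with $q=a/\sqrt D$.

We have $\omega\cdot z_{ie}=(w_j-w_k)\cdot v_{ie}$, and $\sum_{j<k}|w_j-w_k|\ge|\omega|$ on $V$. By (6) the average of $(\omega\cdot z)_-$ over the multisample is at least $a|\omega|/p$. An update changes $|\omega|$ by at most $(|z|^2-2(\omega\cdot z)_-)/(2|\omega|)$. The expected change is thus at most $D/|\omega|-a/p$, which is at most $-a/(2p)$ when $|\omega|\ge R_0=2pD/a$.

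The steps are bounded, so a second order expansion gives, for small $\beta$,

$$E\big[e^{\beta|\omega(t+1)|}\mid\omega(t)\big]\le(1-c)\,e^{\beta|\omega(t)|}+C.$$

Hence $E[e^{\beta|\omega(t)|}]\le C$ for all $t$, and Markov's inequality gives Property 2.2.

Under A1 the law of $v_{1e}$ is absolutely continuous. Choose $\epsilon$ so that every ball of radius $2\epsilon$ has probability at most $q/4$. There is a fixed finite family of such balls such that every ball of radius $\epsilon$ meeting the support lies in one of them. Hoeffding's inequality gives Property 2.3. ♦

*Proof of Lemma 3.* We fix $e$ and drop it from the notation. The proof has three parts: estimates for the law of a sum, a concentration inequality, and the count.

**The law of a sum.** Let $g$ be the density of $v=\Delta(1,x)$, where $\Delta=y^k-y^j$. The map $(\Delta,x)\mapsto v$ has Jacobian $|\Delta|^d$, so for $\alpha=(D+1)/D$ assumption A1 gives

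$$\int g^\alpha\le C\int_{-1}^1|\Delta|^{-d/D}\,d\Delta<\infty.$$

By Young's inequality the convolution of $D+1$ functions in $L^\alpha$ is bounded. Thus any combination of at least $D+1$ independent copies of $v$, with fixed positive integer coefficients, has a bounded density.

Let $g_0=g\,I(g\le K_0)$. As $K_0\to\infty$, the integral $\int(w\cdot v)_-\,g_0(v)\,dv$ converges to $E[(w\cdot v)_-]$ uniformly over unit $w$. Fix $K_0$ so that it is positive for all such $w$. By compactness the support of $g_0$ then contains a finite positively spanning set $\mathcal F$. Rounding coefficients shows that every point of $\Re^D$ is within $\sum_{f\in\mathcal F}|f|$ of a nonnegative integer combination of $\mathcal F$.

The function $g_0*g_0$ is continuous and is positive on some open ball with center $u$ and radius $\eta$. Hence $g_0^{*2N}$ is positive on the open ball with center $Nu$ and radius $N\eta$. A further convolution with $g_0$ gives positivity on the translate of this ball by any $f\in\mathcal F$. By repeating this we can move the center to within $\sum_f|f|$ of the origin. Taking $N$ large, we obtain an integer

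$$L\ge2(A+1)D+D+1$$

for which the continuous function $g_0^{*L}$ is at least some $c_1>0$ on $\mathcal U$.

Let $Q\subseteq\mathcal U$ be a cube, and let $E_Q$ be the event that $L$ independent copies of $v$ all lie in $\{g\le K_0\}$ and have their sum in $Q$. Then $P(E_Q)\ge c_1\mathrm{vol}(Q)$. Convolution powers of $g_0$ are bounded by $K_0$. For a given nonempty proper subsum, the probability that $E_Q$ occurs and this subsum has norm at most $r$ is therefore at most $CK_0^2r^D\mathrm{vol}(Q)$. The full sum has norm at least $\epsilon/2$ on $E_Q$. For a small enough $r<\epsilon/2$ it follows that

$$P\big(E_Q\text{ and all nonempty subsums have norm}>r\big)\ge c_1\mathrm{vol}(Q)/2. \tag{7}$$

**Concentration.** We use an elementary moment bound whose hypothesis is modeled on that of (Kim & Vu, 2000). Let $h(v_1,\dots,v_\ell)$ take values in $[0,1]$ and have mean at most $\mu$. Suppose that for every nonempty $J\subseteq\{1,\dots,\ell\}$,

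$$E[h\mid v_j,\ j\in J]\le\mu\,n^{|J|-1}. \tag{8}$$

Let $N_h$ be the sum of $h$ over all ordered $\ell$–tuples of distinct samples. We claim that for every positive integer $a$,

$$E\big[(N_h-EN_h)^{2a}\big]\le C(\ell,a)\,(\mu n^\ell)^{2a}\,n^{-a}. \tag{9}$$

Expand the left side as a sum over sequences of $2a$ tuples. A term vanishes unless every tuple shares an index with another. In the remaining terms the overlap graph has at most $a$ components. At the cost of a factor $(2a)!$ we may therefore assume that at least $a$ of the tuples overlap an earlier one.

Bound each factor $|h-Eh|$ by $h+\mu$ and take conditional expectations from the last tuple to the first. A tuple with no earlier indices has at most $n^\ell$ choices and conditional expectation at most $2\mu$. A tuple that uses earlier indices in exactly the positions $J\ne\emptyset$ has at most $Cn^{\ell-|J|}$ choices and conditional expectation at most $2\mu n^{|J|-1}$. It contributes at most $C\mu n^{\ell-1}$, and (9) follows.

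**The count.** Every cube of side $\delta$ contains a cube of the grid of side $\delta/2$ and is covered by $3^D$ such cubes. It is therefore enough to treat the $O(\delta^{-D})$ cubes $Q$ of this grid that meet the ball of radius $L\sqrt D$, which contains all possible sums and hence contains $\mathcal U$.

Let $(A+1)D+D+1\le\ell\le L$. Suppose $h$ vanishes unless a given combination of its $\ell$ arguments, with coefficients in $\{1,\dots,L\}$, lies in $Q$. Then $Eh\le\mu$ and (8) hold with $\mu=C\delta^D$, $C\ge1$. Indeed, if at least $D+1$ arguments are free then the combination has a bounded conditional density. Otherwise $|J|-1\ge(A+1)D$ and the right side of (8) is at least 1.

Take $a=(A+1)D+2$ in (9). Markov's inequality and a union bound show that, for any fixed $c_2>0$ and any bounded number of such functions per cube, typically

$$|N_h-EN_h|\le c_2\,n^\ell\delta^D\qquad\text{for all these }Q\text{ and }h. \tag{10}$$

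Applying (10) with small $c_2$ to the indicator of the event in (7) gives Property 3.2.

For Property 3.1, group the $L$–tuples according to which of their positions carry equal indices. There are boundedly many groups. A group with $\ell\le L-(A+1)D$ distinct indices has at most $n^\ell\le n^L\delta^D$ members. For every other group (10) applies, with the multiplicities as coefficients, and shows that at most $Cn^\ell\delta^D$ members have their sum in $Q$. ♦

*Proof of Lemma 6.* The excess error probability of a unit vector $u$ is half the probability that $u$ and $u_\theta$ assign different labels. This is at least $c|u-u_\theta|$, uniformly in $\theta$. To see this for $u$ near $u_\theta$, rescale $u\cdot\xi$ to the form $x^1+\theta+a(x^2,\dots,x^d)$, where $a$ is affine with coefficient norm comparable to $|u-u_\theta|$. The labels differ on a region of volume $\int|a|\ge c|u-u_\theta|$. Away from $u_\theta$ the bound follows from continuity and compactness.

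If $|u-u_\theta|\le\rho$ then the labels can differ only on the slab $|u_\theta\cdot\xi|\le\rho\sqrt D$, which has probability at most $C\rho$. For a VC class of functions with envelope $F$, the expected supremum of the absolute centered sums over $n$ samples is at most $C\sqrt{nE[F^2]}$, where $C$ depends only on the VC index (Theorems 2.6.7 and 2.14.1 in (van der Vaart & Wellner, 1996)). Applied to the difference between the error counts of $u$ and $u_\theta$, this gives the bound $C\sqrt{n\rho}$.

A minimizer with $\rho/2<|u-u_\theta|\le\rho$ requires a deviation of at least $cn\rho$, which by Markov's inequality has probability at most $C/\sqrt{n\rho}$. Summing over $\rho=2^j\kappa/n$, $j\ge1$, gives $C/\sqrt\kappa$, and this is at most $\eta$ for large $\kappa$. Finally $w=0$ gives the same labeling as the unit vector $(-1,0,\dots,0)$, which is not within $\kappa/n$ of $u_\theta$ for large $n$. ♦
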